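\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\title{A dividend problem with a ruin constraint at every horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We maximize expected discounted dividends when the probability of ruin before time $t$ is bounded for all $t$ simultaneously. The surplus is a Brownian motion with positive drift and the payout rate is unrestricted. For every such constraint which permits dividends at all, there is no duality gap and the unique optimal strategy is reflection at a deterministic curve. Hence any other kind of dividend-paying strategy can be strictly improved without raising the ruin probability at any horizon. We determine which linear barriers cannot be improved in this way, and we show that the law of the ruin time on a time interval determines the barrier there. Finally, we require the company to outlive an exponential time in the stochastic order. If this is feasible and the default rate is below that of the classical optimal barrier, then the optimal barrier crosses the corresponding stationary level infinitely often, and the constraint alternates infinitely often between being slack and binding.
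\end{abstract}

\section{Introduction}
In the diffusion model, expected discounted dividends are maximized by a constant barrier, cf.~\cite{Shreve} and \cite{AT}, and under this barrier ruin is certain. Several authors have therefore restricted the ruin time $\tau$. A bound on the probability of ultimate ruin was proposed by \cite{Hipp}, see \cite{AGH} for recent work. \cite{Grandits} treats the ruin probability up to one finite horizon. Building on the penalized problem of \cite{TA}, a bound on $\E[e^{-\delta\tau}]$, where $\delta$ is the discount rate of the dividends, is handled in \cite{HJ}, \cite{HJM} and \cite{JMPY}.

Our starting point is the paper of \cite{ST}. They bound $\E[e^{-\beta\tau}]$ for an arbitrary rate $\beta$, so that different choices of $\beta$ express different attitudes to early and late ruin. For bounded payout rates they obtain an equilibrium threshold which meets the constraint, and they point out that their approach does not give strong duality. Taken over all $\beta$, their functionals determine the law of $\tau$. This suggests the question behind all of these constraints: how should dividends be paid if the whole law of the ruin time is under supervision? A rating, for instance, comes with a default probability for each maturity.

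We answer this question for a Brownian surplus with positive drift and unrestricted payments. Theorem \ref{thm:main} shows that, whenever the constraint allows dividends, the optimal strategy is unique and reflects the surplus at a deterministic curve. No constraint qualification is needed. It follows that deterministic barriers suffice for every requirement on the law of $\tau$ under which later ruin is never worse, and in particular for any family of the constraints above (Corollary \ref{cor:complete}). Theorem \ref{thm:linear} gives an exact optimality property of the linear barriers of \cite{Gerber}, together with the sharp range of parameters in which it holds.

The most natural example has an unexpected solution. Suppose that survival up to time $t$ must have probability at least $e^{-\kappa t}$. Exactly one constant barrier produces the long-run default rate $\kappa$, and one might expect the optimal strategy to move to this level and then follow the constraint. Theorem \ref{thm:osc} shows that, if $\kappa$ is below the default rate of the classical barrier, the optimal barrier crosses this level infinitely often, and the constraint is slack on infinitely many separate intervals. This resembles the chattering of deterministic controls under state constraints of high order, cf.~\cite{Robbins}.

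We are not aware of an earlier treatment of the dividend problem with a constraint at every horizon. \cite{CES} constrain the law of the terminal surplus, and \cite{BEES} study optimal stopping with a prescribed law of the stopping time. Theorem \ref{thm:sturm}(i) is a counterpart, for a reflecting curve, of uniqueness in the inverse first-passage problem, cf.~\cite{EJ}. Several tools are borrowed. Multipliers for stochastic dominance constraints go back to \cite{DR}. The description of the marginal value of the surplus by an obstacle problem with a Robin condition is due to \cite{DE}, who solve the unconstrained problem with a finite horizon. We also use support estimates in the manner of \cite{BF}, the duality of \cite{Siegmund} and the path-switching argument of \cite{KM}.

\subsection{Specification of the model}
We measure money in units of the volatility. Fix $\mu,\delta,x_0>0$ and consider
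\[
X_t=x_0+N_t-L_t,\qquad N_t=\mu t+W_t,\qquad \tau=\inf\{t\geq0: X_t\leq 0\}.
\]
A \emph{strategy} consists of a filtered probability space, a Brownian motion $W$ on it, and an adapted, non-decreasing, right-continuous process $L$ with $L_{0-}=0$. We require that $X_\tau=0$ on $\{\tau<\infty\}$ and that $L$ is constant after $\tau$. The filtration may be larger than that of $W$, so randomization is allowed. Two strategies are identified if the laws of $(W,L)$ agree. We write
\[
J(L)=\E\int_{[0,\tau]}e^{-\delta t}\,dL_t,\qquad S_L(t)=P(\tau\geq t),\quad t\in(0,\infty].
\]
The survival function of $L=0$ is denoted by $\bar S$. It is continuous, and $\bar S(\infty)=1-e^{-2\mu x_0}$.

A \emph{benchmark} is a non-increasing, left-continuous function $R:(0,\infty)\to[0,1]$ with $R\leq\bar S$. The last condition just says that some strategy is feasible. We put $R(\infty)=\lim_{t\to\infty}R(t)$ and study
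\begin{equation}\label{problem}
V(R)=\sup\{J(L): S_L(t)\geq R(t)\text{ for all }t>0\}.
\end{equation}
The constraint may forbid dividends for some time. With $\sup\emptyset=0$, let
\begin{equation}\label{t0}
t_0=\sup\{t\in(0,\infty]:R(t)=\bar S(t)\}.
\end{equation}

\begin{lemma}\label{lem:start}
If $S_L(t)=\bar S(t)$ for some $t\in(0,\infty]$, then $L$ vanishes on $[0,t)$. In particular, every feasible strategy vanishes on $[0,t_0)$.
\end{lemma}
\begin{proof}
Let $s<t$. On $\{L_s>0\}$ the process $x_0+N$ is positive on $[0,s\wedge\tau]$. From time $s\wedge\tau$ on, it has a positive conditional probability of visiting $(0,L_s]$ before $t$ and never reaching zero. In that case the controlled surplus is ruined before $t$ and the uncontrolled one is not. Hence $P(L_s>0)=0$. For the second claim, $\bar S-R$ is lower semicontinuous on $(0,\infty]$, so the supremum in \eqref{t0} is attained if it is positive.
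\end{proof}
If $t_0=\infty$, only $L=0$ is feasible. If $t_0<\infty$, lower semicontinuity gives
\begin{equation}\label{slack}
\inf_{t\geq t_1}\big(\bar S(t)-R(t)\big)>0\qquad\text{for every }t_1>t_0.
\end{equation}

\subsection{Reformulation of the reward}
Integration by parts turns the dividends into a running reward,
\begin{equation}\label{running}
J(L)=x_0+\E\int_0^\tau e^{-\delta t}(\mu-\delta X_t)\,dt .
\end{equation}
In this form the reward is continuous under weak convergence.

\begin{lemma}\label{lem:compact}
Every sequence of strategies has a subsequence $(L^k)$ such that, for some strategy $L$, we have $J(L^k)\to J(L)$ and $\tau^k\to\tau$ in law on $[0,\infty]$.
\end{lemma}
\begin{proof}
We have $L^k_t\leq x_0+\max_{s\leq t}N^k_s$. Hence the laws of $(W^k,dL^k)$ are tight for the locally uniform and the vague topology. By Skorokhod's representation we may assume that a subsequence converges almost surely to $(W,dL')$. Independence of the future increments from the past is kept in the limit, so $W$ is a Brownian motion in the filtration of $(W,L')$. Let $\tau$ be the first time at which $X'=x_0+N-L'$ is non-positive.

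If $\tau^k\to s<\infty$ along a subsequence, then $\limsup L^k_{\tau^k}\leq L'_s$ and so $X'_s\leq0$. Thus $\liminf\tau^k\geq\tau$. On $\{\tau<\infty\}$ the process $N-N_\tau$ takes negative values immediately after $\tau$. So $X'$ is negative at continuity points of $L'$ arbitrarily close to $\tau$, which gives $\limsup\tau^k\leq\tau$. Moreover, $X^k_t\to X'_t$ for almost all $t$, and $0\leq X^k\leq x_0+N^k$ before ruin. By uniform integrability the right-hand sides of \eqref{running} converge. We obtain $L$ by stopping $L'$ at $\tau$ and shortening a jump at $\tau$ so that $X_\tau=0$.
\end{proof}
Since $[t,\infty]$ is closed, feasibility is preserved in this limit. Hence \eqref{problem} has a maximizer. To identify it, we shall consider the penalized reward
\begin{equation}\label{penalized}
J(L)+\int_0^\infty S_L(t)\,m(t)\,dt
\end{equation}
for weights $m\geq0$. Up to a constant, the penalty of \cite{ST} corresponds to weights proportional to $e^{-\beta t}$.

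\section{Barrier strategies and their ruin times}

\begin{definition}\label{def:barrier}
A barrier starting at $t_0\in[0,\infty)$ is a function $b:[0,\infty)\to(0,\infty]$ with $\inf b>0$ which is infinite on $[0,t_0)$, is finite and continuous on $(t_0,\infty)$, and satisfies $b(t_0)=\liminf_{t\downarrow t_0}b(t)$. The associated barrier strategy is
\[
L^b_t=\sup_{s\leq t\wedge\tau}\big(x_0+N_s-b(s)\big)^+ .
\]
\end{definition}

Let $Y$ be a Brownian motion with drift $-\mu$, reflected at zero, which starts at $y$ under $P_y$. Its transition density is, cf.~\cite{Harrison},
\begin{equation}\label{density}
p(u,y,x)=\varphi_u(x-y+\mu u)+e^{-2\mu x}\varphi_u(x+y-\mu u)+2\mu e^{-2\mu x}\int_{x+y-\mu u}^\infty\varphi_u(z)\,dz,
\end{equation}
where $\varphi_u$ is the centred normal density with variance $u$. The next lemma is a time-dependent form of Siegmund's duality.

\begin{lemma}\label{lem:dual}
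Under $L^b$, the function $G(t,y)=P(\tau>t,\,X_t>y)$, $y\geq0$, satisfies
\begin{equation}\label{siegmund}
G(t,y)=P_y\big(Y_u<b(t-u)\text{ for all }u\in[0,t],\ Y_t<x_0\big).
\end{equation}
For $t>t_0$ we have $G(t,y)>0$ if and only if $y<b(t)$, so the strategy determines its barrier. The survival function is continuous and equals $G(\cdot,0)$.
\end{lemma}
\begin{proof}
Up to ruin, $X_s$ is the minimum of $x_0+N_s$ and $\min_{r\leq s}(b(r)+N_s-N_r)$. Put
\[
Y_u=\max\Big\{y+N_{t-u}-N_t,\ \max_{t-u\leq s\leq t}(N_{t-u}-N_s)\Big\},\qquad u\in[0,t].
\]
This process has the law $P_y$, and the event in \eqref{siegmund} is exactly $\{\tau>t,X_t>y\}$. The positivity statement follows from the support theorem, because $b$ is continuous at $t$ and $\inf b>0$. Finally, $L^b$ is constant near $\tau$. So $\tau=t$ implies $X_s+N_t-N_s=0$ for some rational $s<t$, and this has probability zero.
\end{proof}

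\section{Verification theorem}
Let $\A=\partial_t+\frac12\partial_{xx}+\mu\partial_x$. Given a weight $m$, we write $n(t)=\mu e^{-\delta t}+m(t)$. The unknown $v$ below is the excess of the marginal value of the surplus over $e^{-\delta t}$. We look for $v$ and $b$ such that
\begin{equation}\label{fbp}
\left\{\begin{array}{l}
v(t,x)>0\text{ for }x<b(t),\qquad v(t,x)=0\text{ for }x\geq b(t),\\[2pt]
\A v=\delta e^{-\delta t}1_{\{x<b(t)\}},\\[2pt]
\frac12v_x(t,0)+\mu v(t,0)=-n(t).
\end{array}\right.
\end{equation}
A solution is understood to lie locally in the parabolic Sobolev spaces $W^{1,2}_p$, $p<\infty$, with $v$ and $v_x$ continuous on $[0,\infty)^2$.

\begin{theorem}[Verification theorem]\label{thm:ver}
Let $m\geq0$ be continuous and integrable. Let $(v,b)$ solve \eqref{fbp}, where the barrier $b$ is finite and continuous on $[0,\infty)$ and $\int_0^\infty v(t,x)\,dx\to0$ as $t\to\infty$. Put $U(t,x)=e^{-\delta t}x+\int_0^xv(t,y)\,dy$. Then every strategy satisfies
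\begin{equation}\label{identity}
U(0,x_0)=J(L)+\int_0^\infty S_L\,m\,dt+\ell_1(L)+\ell_2(L),
\end{equation}
where
\begin{align*}
\ell_1(L)&=\E\int_0^\tau\delta e^{-\delta t}\big(X_t-b(t)\big)^+dt,\\
\ell_2(L)&=\E\Big[\int_0^\tau v(t,X_t)\,dL^c_t+\sum_{t\leq\tau}\int_{X_t}^{X_{t-}}v(t,y)\,dy\Big],
\end{align*}
and $L^c$ is the continuous part of $L$. In particular, $L^b$ maximizes \eqref{penalized} and the maximum is $U(0,x_0)$.
\end{theorem}
\begin{proof}
We integrate the equation for $v$ over $[0,x]$ and use the boundary condition. This gives
\[
\A U+m=-\delta e^{-\delta t}\big(x-b(t)\big)^+,\qquad U_x=e^{-\delta t}+v,\qquad U(t,0)=0.
\]
Hence $U\in C^{1,2}$, and $U_x$ is bounded on bounded time intervals. Apply It\^o's formula to $U(t,X_t)$ on $[0,T\wedge\tau]$ and take expectations. The terminal term lies between $0$ and $e^{-\delta T}\E(x_0+N_T)^++\int_0^\infty v(T,x)\,dx$, so it vanishes as $T\to\infty$. Monotone convergence yields \eqref{identity}. Both losses are non-negative, and both are zero for $L^b$.
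\end{proof}

For linear barriers, \eqref{fbp} can be solved explicitly. Given $\xi\geq0$, let $r_2<0<r_1$ be the roots of $\frac12r^2+(\mu-\xi)r=\delta$, and set
\[
\Psi_\xi(z)=\frac{r_1e^{r_2z}-r_2e^{r_1z}}{r_1-r_2},\qquad
\lambda_\xi(a)=\frac{r_2(r_1+2\mu)e^{-r_1a}-r_1(r_2+2\mu)e^{-r_2a}}{2(r_1-r_2)}.
\]
The function $\Psi_\xi$ is strictly convex with $\Psi_\xi(0)=1$ and $\Psi_\xi'(0)=0$. By direct calculation, $b(t)=a+\xi t$ and
\begin{equation}\label{explicit}
v(t,x)=e^{-\delta t}\big(\Psi_\xi(x-b(t))-1\big)1_{\{x<b(t)\}},\qquad m(t)=e^{-\delta t}\lambda_\xi(b(t))
\end{equation}
satisfy \eqref{fbp}, although this $m$ need not be non-negative. For $\xi=0$ we denote the solution by $v^a$. It increases with $a$. The function $\lambda_0$ increases strictly to infinity and vanishes at
\[
\bar b=\frac{2}{r_1-r_2}\ln\frac{|r_2|}{r_1}>0\qquad(\xi=0),
\]
which is the optimal barrier of the unconstrained problem.

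\section{Solution of the penalized problem}
Let $\M$ be the set of smooth functions $m\geq0$ with compact support in $(0,\infty)$.

\begin{proposition}\label{prop:fbp}
For $m\in\M$, problem \eqref{fbp} has a solution $(v_m,b_m)$ such that $b_m$ is bounded, $b_m\geq\bar b$, $v_m$ is non-increasing in $x$, and
\begin{equation}\label{mass}
\int_0^\infty v_m(t,x)\,dx\leq\int_t^\infty n(s)\,ds .
\end{equation}
\end{proposition}
\begin{proof}
Choose $T$ beyond the support of $m$, and $a\geq\bar b$ with $m(t)\leq e^{-\delta t}\lambda_0(a)$ for all $t$. For $t\geq T$ we put $v=v^{\bar b}$. On $[0,T]\times[0,a+1]$ the substitution $w=e^{2\mu x}v$ leads to
\[
w\geq0,\qquad w_t+\tfrac12w_{xx}-\mu w_x=\delta e^{-\delta t+2\mu x}1_{\{w>0\}},\qquad w_x(t,0)=-2n(t).
\]
We add $w(t,a+1)=0$ and the terminal value $e^{2\mu x}v^{\bar b}(T,x)$, which lies in $W^{2,\infty}$ and is compatible with the boundary conditions. This is a standard parabolic obstacle problem, cf.~\citet[Ch.~1]{Friedman}. If the indicator is replaced by smooth increasing approximations, the right-hand side stays bounded, and the estimates of \citet[Ch.~IV, \S9]{LSU} give a solution in $W^{1,2}_p$ for all $p<\infty$. The comparison principle yields $v^{\bar b}\leq v\leq v^a$. So $v$ can be extended by zero to $x\geq a+1$.

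The continuous function $v_x$ solves $\A v_x=0$ in $\{v>0\}$ and vanishes where $v=0$. It is non-positive for $t=T$ and, by the boundary condition, for $x=0$. The maximum principle gives $v_x\leq0$. Hence $\{v>0\}=\{x<b(t)\}$ for a function $b$ with $\bar b\leq b\leq a$. Integrating the equation in $x$, we find $\frac{d}{dt}\int_0^\infty v\,dx=\delta e^{-\delta t}b(t)-n(t)$, which implies \eqref{mass}.
\end{proof}

The multiplier of \eqref{problem} is a priori only a measure. We therefore need estimates which do not depend on the smoothness of $m$.

\begin{lemma}\label{lem:uniform}
Let $T<\infty$.
\begin{itemize}
\item[(a)] Given $0<\varepsilon<a_0\leq a_1$ and $h_1>0$, there are $c,h>0$ with the following property. If $m\in\M$, $a\in[a_0,a_1]$, $t'\leq T$ and $b_m>a$ on $[t',t'+h_1]$, then $v_m\geq c$ on $[(t'-h)^+,t']\times[0,a-\varepsilon]$.
\item[(b)] Given $t_1\geq0$ and $M<\infty$, the functions $b_m$ with $\int_{t_1}^\infty n\,dt\leq M$ are uniformly bounded and equicontinuous on $[t_1,T]$.
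\end{itemize}
\end{lemma}
\begin{proof}
We omit the index $m$.

(a) The function $-v_x$ is non-negative and solves the homogeneous equation in $(t',t'+h_1)\times(0,a)$. At $x=0$ it equals $2(n+\mu v)\geq2\mu e^{-\delta t}$. Hence
\[
-v_x(t',x)\geq2\mu e^{-\delta(T+h_1)}P(x+N\text{ reaches }0\text{ before }a\text{ and before time }h_1).
\]
We integrate over $(a-\varepsilon/2,a)$ and use monotonicity. This gives $v(t',\cdot)\geq4c$ on $[0,a-\varepsilon/2]$, with $c>0$ depending only on the given constants. Since $\A v\leq\delta$, It\^o's formula shows for $t\in[(t'-h)^+,t']$ that
\[
v(t,a-\varepsilon)\geq4c\,P\big(0<a-\varepsilon+N_u<a-\varepsilon/2\text{ for all }u\leq h\big)-\delta h .
\]
For small $h$ the right-hand side is at least $c$, and the claim follows by monotonicity.

(b) By \eqref{mass} and monotonicity, $v(s,x)\leq M/x$ for $s\geq t_1$. The function $\psi(z)=z/\mu+(e^{-2\mu z}-1)/(2\mu^2)$ satisfies $\frac12\psi''+\mu\psi'=1$, vanishes at zero and is positive elsewhere. For $t\in[t_1,T]$ and $y>0$ put
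\[
q(s,x)=\tfrac12\delta e^{-\delta(T+1)}\big(s-t+\psi(x-y)\big).
\]
Then $\A(v-q)\geq0$ in $\{v>0,\ s\leq T+1\}$. For $h\leq1$ and $\rho<y$ the maximum principle gives the implication
\begin{equation}\label{nondeg}
v(t,y)>0\ \Longrightarrow\ v>q\text{ at a point of }Q\text{ with }s=t+h\text{ or }|x-y|=\rho,
\end{equation}
where $Q=[t,t+h]\times[y-\rho,y+\rho]$. For $h=\rho=1$, the function $q$ has a fixed positive lower bound at these points, while $v\leq M/(y-1)$. This bounds $b(t)$.

Now let $0<\varepsilon<\bar b/4$ and $y=b(t+h)+\varepsilon$. On $[t,t+h]\times[y-\varepsilon,\infty)$ we have $v\leq M/\bar b$, $\A v\geq0$ and $v(t+h,\cdot)=0$. Therefore
\[
v\leq\frac{M}{\bar b}\,P\Big(\min_{u\leq h}N_u\leq-\varepsilon/2\Big)\qquad\text{on }[t,t+h]\times[y-\varepsilon/2,\infty).
\]
The bound tends to zero with $h$. So \eqref{nondeg} with $\rho=\varepsilon/2$ provides $h_1>0$, independent of $m$ and $t$, such that
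\[
b(t)\leq b(t+h)+\varepsilon\qquad\text{for }t\in[t_1,T],\ h\leq h_1 .
\]
In particular, $b>b(t')-2\varepsilon$ on $[t',t'+h_1]$ for every $t'\in[t_1,T]$. Part (a) then gives $b(t)\geq b(t')-3\varepsilon$ whenever $t'-t\geq0$ is sufficiently small, uniformly in $m$. The two inequalities prove equicontinuity.
\end{proof}
By part (b) each $b_m$ is continuous, so Theorem \ref{thm:ver} applies for all $m\in\M$. We denote the resulting value function by $U_m$.

\section{Meeting the constraint at every horizon}
The dual function of \eqref{problem} is
\[
D(m)=U_m(0,x_0)-\int_0^\infty R\,m\,dt=\max_L\Big\{J(L)+\int_0^\infty(S_L-R)\,m\,dt\Big\},\qquad m\in\M.
\]

\begin{theorem}\label{thm:main}
Let $R$ be a benchmark for which the time $t_0$ in \eqref{t0} is finite.
\begin{itemize}
\item[(i)] Problem \eqref{problem} has exactly one optimal strategy. It is a barrier strategy $L^b$, where $b$ starts at $t_0$ and $b\geq\bar b$.
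\item[(ii)] We have $V(R)=\inf_{m\in\M}D(m)$. For every minimizing sequence $(m_k)$, the barriers $b_{m_k}$ converge to $b$ locally uniformly on $(t_0,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: duality.} Clearly $V(R)\leq D(m)$. Let $\phi_1,\phi_2,\ldots\in\M$ be probability densities such that every open subinterval of $(0,\infty)$ supports one of them. Let $V_k$ be the supremum of $J$ under the constraints
\[
\int_0^\infty(S_L-R)\,\phi_i\,dt\geq-1/k,\qquad i=1,\ldots,k.
\]
Apply Lemma \ref{lem:compact} to nearly optimal strategies of these problems. The limit satisfies $\int(S_L-R)\phi_i\,dt\geq0$ for all $i$, and is thus feasible by left-continuity. Hence $V_k\to V(R)$.

Since one can choose between two strategies by an initial coin toss, the vectors $(J(L),\int S_L\phi_1\,dt,\ldots,\int S_L\phi_k\,dt)$ form a convex set. The strategy $L=0$ satisfies the $k$ constraints strictly. The finite-dimensional Lagrange multiplier theorem gives a non-negative linear combination $m$ of $\phi_1,\ldots,\phi_k$ with $D(m)\leq V_k$. Thus $\inf D=V(R)$.

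\emph{Step 2: a limiting barrier.} Let $(m_k)$ be any minimizing sequence, and write $v_k,b_k$ for the associated solutions. Taking $L=0$, we get $\int(\bar S-R)m_k\,dt\leq D(m_k)$. With \eqref{slack} this yields
\begin{equation}\label{tail}
\sup_k\int_{t_1}^\infty m_k\,dt<\infty\qquad\text{for every }t_1>t_0 .
\end{equation}
By Lemma \ref{lem:uniform}(b), a subsequence of $(b_k)$ converges locally uniformly on $(t_0,\infty)$ to a continuous function $b\geq\bar b$. We extend it to a barrier starting at $t_0$. We claim that for $t\geq t_0$ and $0<y<b(t)$ there are $c>0$ and a neighbourhood $O$ of $t$ in $[t_0,\infty)$ such that, along the subsequence,
\begin{equation}\label{positive}
v_k\geq c\text{ on }O\times[0,y]\quad\text{for all large }k.
\end{equation}
Fix $a\in(y,b(t))$. For $t>t_0$ the claim follows directly from Lemma \ref{lem:uniform}(a) with $\varepsilon=a-y$. For $t=t_0$, choose $h_1$ with $b>a$ on $(t_0,t_0+2h_1]$, and take $c$ and $h\leq h_1$ from that lemma. For large $k$ we have $b_k>a$ on $[t_0+h,t_0+2h_1]$. Applying the lemma to all $t'\in[t_0+h,t_0+h_1]$ gives \eqref{positive} with $O=[t_0,t_0+h_1)$.

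\emph{Step 3: identification.} Let $L$ be any optimal strategy. By \eqref{identity},
\begin{equation}\label{gap}
\int_0^\infty(S_L-R)\,m_k\,dt+\ell_1^k(L)+\ell_2^k(L)=D(m_k)-V(R)\longrightarrow0,
\end{equation}
and the three terms on the left are non-negative. From $\ell_1^k(L)\to0$, Fatou's lemma and right-continuity we obtain $X_t\leq b(t)$ for all $t<\tau$, almost surely. This means that
\[
L_t\geq K_t:=\sup_{s\leq t}\big(x_0+N_s-b(s)\big)^+\qquad\text{for }t<\tau .
\]
Next we cover $\{(t,x):t\geq t_0,\ 0\leq x<b(t)\}$ by countably many sets $O\times[0,y)$ as in \eqref{positive}. Then $\ell_2^k(L)\to0$ shows that, from time $t_0$ on, $L^c$ does not increase while $X_t<b(t)$, and no jump ends strictly below the barrier. Before $t_0$ nothing is paid, by Lemma \ref{lem:start}. So $X_s\geq b(s)$, and hence $L_s\leq K_s$, for $dL$-almost all $s$. If we had $L_t>K_t$, the set $\{s\leq t:L_s>K_t\}$ would have positive $dL$-measure, which is impossible. Thus $L=K$ before $\tau$. There is no jump at $\tau$, because $X_\tau=0<b(\tau)$. We conclude that $L=L^b$.

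The barrier was constructed without reference to $L$, so the optimal strategy is unique. By Lemma \ref{lem:dual} it determines $b$. Hence all subsequences in Step 2 have the same limit.
\end{proof}

We call $B=\{t>t_0:S_{L^b}(t)=R(t)\}$ the \emph{binding set}. It carries the multiplier.

\begin{proposition}\label{prop:mult}
In the situation of Theorem \ref{thm:main}, every minimizing sequence has a subsequence along which $m_k\,dt$ converges vaguely on $(t_0,\infty)$ to a Radon measure $m$ carried by $B$. There is a continuous function $v\geq0$ on $(t_0,\infty)\times(0,\infty)$, locally in $W^{1,2}_p$, which satisfies the first two lines of \eqref{fbp} with the optimal barrier. Moreover, with $n(ds)=\mu e^{-\delta s}ds+m(ds)$,
\begin{equation}\label{duhamel}
\begin{split}
v(t,x)={}&\int_0^\infty p(T-t,y,x)\,v(T,y)\,dy+\int_{(t,T]}p(s-t,0,x)\,n(ds)\\
&-\int_t^T\delta e^{-\delta s}\int_0^{b(s)}p(s-t,y,x)\,dy\,ds
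\end{split}
\end{equation}
whenever $x>0$, $t_0<t<T$ and $m(\{T\})=0$.
\end{proposition}
\begin{proof}
Vague compactness follows from \eqref{tail}. The function $S_{L^b}-R$ is non-negative and lower semicontinuous, so \eqref{gap} shows that $m$ is carried by $B$. For $t\geq t_1>t_0$, \eqref{mass} and \eqref{tail} give $\int v_k(t,x)\,dx\leq\int_{t_1}^\infty n_k\,ds\leq M$, and hence $v_k\leq M/x$. By interior $W^{1,2}_p$ estimates, a subsequence of $(v_k)$ converges locally uniformly to a function $v$. The first two lines of \eqref{fbp} follow from \eqref{positive} and $b_k\to b$.

For $v_k$, formula \eqref{duhamel} is Duhamel's formula for the Neumann problem solved by $e^{2\mu x}v_k$, rewritten with the symmetry $e^{-2\mu x}p(u,x,y)=e^{-2\mu y}p(u,y,x)$. The last two terms converge, since $p(u,0,x)\to0$ as $u\downarrow0$ and $b_k\to b$ uniformly on $[t,T]$. For the first term we must exclude that $v_k(T,\cdot)$ concentrates mass at zero. The same formula on $[T,T+1]$ gives, for $h\in(0,1)$,
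\[
\int_0^\varepsilon v_k(T,x)\,dx\leq\int_T^{T+h}n_k\,ds+2M\varepsilon\sup_{u\geq h,\;x,y\geq0}p(u,y,x).
\]
The right-hand side vanishes if we let $k\to\infty$, then $\varepsilon\to0$ and then $h\to0$, because $m(\{T\})=0$. So $v_k(T,\cdot)\to v(T,\cdot)$ in $L^1$.
\end{proof}

\subsection{General requirements on the ruin time}
We call a set $\mathcal C$ of laws on $[0,\infty]$ \emph{increasing} if, together with a law, it contains all stochastically larger ones.

\begin{corollary}\label{cor:complete}
If $L\neq0$ is not a barrier strategy, then some barrier strategy satisfies $S_{L^b}\geq S_L$ and $J(L^b)>J(L)$.

Further, let $\mathcal C$ be increasing and weakly closed, and suppose that it contains the ruin time law of some strategy $L\neq0$. Then $J$ attains its maximum among the strategies whose ruin time has its law in $\mathcal C$, and every maximizer is a barrier strategy. If $\mathcal C$ is also convex, the maximizer is unique.
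\end{corollary}
\begin{proof}
For $R=S_L$ we have $t_0<\infty$ by Lemma \ref{lem:start}, so the first claim follows from Theorem \ref{thm:main}. A maximizer for $\mathcal C$ exists by Lemma \ref{lem:compact}, and it is a barrier strategy by the first claim. If $\mathcal C$ is convex, a coin toss between two maximizers is again a maximizer. Its dividend process is therefore a function of $W$, which forces the two to coincide.
\end{proof}

\begin{remark}
The conditions $\E[e^{-\beta\tau}]\leq\alpha$, $P(\tau<T)\leq\alpha$ and $P(\tau<\infty)\leq\alpha$ define increasing, closed and convex sets. So does any family of such conditions. In particular, Corollary \ref{cor:complete} covers the constrained problem with unrestricted payments which motivates \cite{ST}, for one value of $\beta$ or for arbitrarily many.
\end{remark}

\subsection{Quality of constant and linear barriers}
We say that $L$ is \emph{efficient} if it solves \eqref{problem} for $R=S_L$. Not every barrier strategy has this property, because the barrier dictates the multiplier and the multiplier must be non-negative.

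\begin{lemma}\label{lem:ident}
If the optimal barrier is linear with slope $\xi\geq0$ on an open interval $I\subset(t_0,\infty)$, then on $I$ the function $v$ and the measure $m$ of Proposition \ref{prop:mult} are given by \eqref{explicit}.
\end{lemma}
\begin{proof}
The difference of the two functions $v$ solves the homogeneous equation on $I\times(0,\infty)$, so it is analytic in $x$. It vanishes for $x\geq b(t)$, and hence everywhere. Integrating \eqref{duhamel} in $x$ gives
\[
n((t,T])=\int_0^\infty\big(v(t,x)-v(T,x)\big)\,dx+\int_t^T\delta e^{-\delta s}b(s)\,ds .
\]
The explicit solution satisfies the same identity, so the measures agree.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $a>0$ and $\xi\geq0$. The strategy with barrier $a+\xi t$ is efficient if and only if
\begin{equation}\label{lincond}
\xi<\frac{\delta}{2\mu}\qquad\text{and}\qquad a\geq\frac{1}{r_1-r_2}\ln\frac{r_2(r_1+2\mu)}{r_1(r_2+2\mu)} .
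\end{equation}
\end{theorem}
\begin{proof}
At $r=-2\mu$ the polynomial $\frac12r^2+(\mu-\xi)r-\delta$ equals $2\mu\xi-\delta$. So the first condition is equivalent to $r_2+2\mu<0$. By the formula for $\lambda_\xi$, condition \eqref{lincond} therefore holds exactly when $\lambda_\xi(a+\xi t)\geq0$ for all $t>0$.

If the strategy is efficient, then $t_0=0$ for its own survival function, and Lemma \ref{lem:ident} gives this non-negativity. Conversely, assume \eqref{lincond}. Then $\delta+r_2\xi=\frac12r_2(r_2+2\mu)>0$, and in \eqref{explicit} both $m(t)$ and $\int v(t,x)\,dx$ are $O(e^{-(\delta+r_2\xi)t})$. Theorem \ref{thm:ver} applies and gives $J(L)\leq J(L^b)-\int(S_L-S_{L^b})\,m\,dt$ for every $L$, which proves efficiency.
\end{proof}

\begin{remark}
Every constant barrier $a>\bar b$ is thus efficient. However, it can be optimal under a single constraint $\E[e^{-\beta\tau}]\leq\alpha$, $\beta>0$, only if $\beta=\delta$. Indeed, $L=0$ then satisfies this constraint strictly, so the barrier maximizes \eqref{penalized} for some $m(t)=Ce^{-\beta t}$ with $C\geq0$. Functions in $\M$ which tend to $m$ in $L^1$ form a minimizing sequence for the survival function of the barrier. Lemma \ref{lem:ident} gives $Ce^{-\beta t}=\lambda_0(a)e^{-\delta t}$, and $\lambda_0(a)>0$.
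\end{remark}

\section{Concerning a constant default rate}
For $\kappa>0$ let $f_\kappa$ solve $\frac12f''-\mu f'+\kappa f=0$ with $f(0)=1$ and $f'(0)=0$. Its first positive zero is
\[
b_\kappa=\frac1\omega\operatorname{artanh}\frac\omega\mu,\qquad\omega=\sqrt{\mu^2-2\kappa},
\]
to be read as $1/\mu$ if $\omega=0$, and as $\arctan(|\omega|/\mu)/|\omega|$ if $\omega$ is imaginary. The level $b_\kappa$ decreases from $\infty$ to $0$ as $\kappa$ grows. The number $\kappa$ is the principal eigenvalue of $Y$ killed at $b_\kappa$. By \eqref{siegmund}, the survival function of the constant barrier $b_\kappa$ is therefore asymptotic to a positive multiple of $e^{-\kappa t}$. We define the default rate $\bar\kappa$ of the classical strategy by $b_{\bar\kappa}=\bar b$.

\subsection{Comparing two barriers}
We first examine what the law of the ruin time reveals about a barrier. Optimality plays no role here.

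\begin{definition}
A profile on $(t_0,\infty)$ is a pair $(b,G)$, where $b>0$ is continuous and $G$ is a bounded Borel function which is positive for $0\leq y<b(t)$, is zero for $y\geq b(t)$, and satisfies
\[
G(t,y)=\E_y\big[G(s,Y_{t-s});\ Y_u<b(t-u)\text{ for all }u\leq t-s\big],\qquad t_0<s<t .
\]
\end{definition}
By Lemma \ref{lem:dual}, every barrier strategy gives a profile, whatever the initial surplus, and $G(\cdot,0)$ is its survival function. By optional stopping, $b_\kappa$ and
\begin{equation}\label{qsd}
G^\kappa(t,y)=c\,e^{-\kappa t}f_\kappa(y)1_{\{y<b_\kappa\}},\qquad c>0,
\end{equation}
form a profile as well.

\begin{theorem}\label{thm:sturm}
Let $(b,G)$ and $(\tilde b,\tilde G)$ be profiles on $(t_0,\infty)$.
\begin{itemize}
\item[(i)] If $G(\cdot,0)=\tilde G(\cdot,0)$ on an open interval, then $b=\tilde b$ on this interval.
\item[(ii)] Let $t_0<t'<t''\leq\infty$ and $b(t')\neq\tilde b(t')$. If $b-\tilde b$ changes sign only finitely often on $[t',t'')$, then $G(t,0)=\tilde G(t,0)$ for only finitely many $t\in[t',t'')$.
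\end{itemize}
\end{theorem}
\begin{proof}
The process $G(t-u,Y_u)$, stopped at the barrier, is a martingale. Hence $G$ is smooth in $\{0\leq y<b(t)\}$, where it solves $G_t=\frac12G_{yy}-\mu G_y$ with $G_y(t,0)=0$. We call $t$ \emph{regular} if $G(t,y)\to0$ as $y\uparrow b(t)$. Regular times are dense. Indeed, for large $C$ the maximum of $b(s)+Cs$ over a given compact interval is attained at a point $t$ other than the left end. Then $b(t-u)\leq b(t)+Cu$ for small $u$, and $Y$ started close to $b(t)$ crosses this line quickly with probability close to one. We put $z=G-\tilde G$ and $a=b\wedge\tilde b$.

(i) On the given interval $z=z_y=0$ at $y=0$. So $z$, extended by zero to $y<0$, solves the equation for all $y<a(t)$. By analyticity in $y$ it vanishes there. If, say, $b<\tilde b$ on a subinterval, we take a time $t$ in it which is regular for $G$. Letting $y\uparrow b(t)$ gives $\tilde G(t,b(t))=0$, a contradiction.

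(ii) By (i) and continuity we can choose $t_1<t'$ such that $b\neq\tilde b$ on $[t_1,t']$, $z(t_1,0)\neq0$, and $t_1$ is regular for the profile with the lower barrier. Then $z(t_1,\cdot)$ is continuous on $[0,a(t_1)]$, is analytic in the interior and is non-zero at both ends. So it has finitely many zeros. Consider the curve
\[
\Gamma=\big(\{t_1\}\times[0,a(t_1)]\big)\cup\{(s,a(s)):t_1<s<t''\},
\]
ordered first by increasing level and then by increasing time. On its second part $z$ has the sign of $b-\tilde b$. Hence $\Gamma$ splits into finitely many consecutive arcs $\Gamma_1,\ldots,\Gamma_K$ on which $z$ is alternately non-negative and non-positive, and on none of which it vanishes identically. The sets $\{z>0\}$ and $\{z<0\}$ are open in $\Gamma$.

For $t\in(t_1,t'')$ we run the path $(t-u,Y_u)$ from $(t,0)$ backwards in time until it meets $\Gamma$, at a point $E_t$. Optional stopping gives
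\begin{equation}\label{alternate}
z(t,0)=\pm\sum_{j=1}^K(-1)^jA_j(t),\qquad A_j(t)=\E\big[|z(E_t)|;\ E_t\in\Gamma_j\big].
\end{equation}
Let $\nu(t)\geq1$ be the number of arcs which contain a point with $z\neq0$ and time coordinate less than $t$. These are the first $\nu(t)$ arcs, and $A_j(t)=0$ for $j>\nu(t)$.

Suppose that $z(\cdot,0)$ has $K$ zeros $s_1<\cdots<s_K$ in $(t_1,t'')$. Let $k$ be the smallest index with $\nu(s_k)\leq k$. Since $\nu$ is non-decreasing, $i\leq\nu(s_i)\leq k$ for all $i\leq k$. By \eqref{alternate}, the matrix $A=(A_j(s_i))_{i,j\leq k}$ is singular. We show that, on the contrary, $\det A>0$.

Start independent backward paths at $(s_1,0),\ldots,(s_k,0)$, with end points $E^1,\ldots,E^k$. Then
\[
\det A=\E\Big[\det\big(1_{\{E^i\in\Gamma_j\}}\big)_{i,j\leq k}\prod_{i\leq k}|z(E^i)|\Big].
\]
If two of the paths meet, exchange their continuations at the first meeting, choosing the pair lexicographically in case of a tie. By the strong Markov property this preserves the joint law, and it reverses the sign of the integrand. So only disjoint paths contribute. For disjoint paths and $i<j$, path $j$ has either ended by the time path $i$ starts, or it stays above path $i$ until it ends. In both cases $E^i$ precedes $E^j$ on $\Gamma$. Consequently
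\[
\det A=\E\Big[\prod_{i\leq k}|z(E^i)|\,1_{\{E^i\in\Gamma_i\}};\ \text{the paths are disjoint}\Big].
\]
As $\nu(s_i)\geq i$, the arc $\Gamma_i$ has an open subarc on which $z\neq0$ and whose times are less than $s_i$. The points $(s_i,0)$ can be joined to these subarcs by disjoint continuous backward paths: path $i$ rises quickly to the level $i\varepsilon$, for a small $\varepsilon$, and leaves it only shortly before it reaches its target. By the support theorem the random paths follow these curves closely, and end in the subarcs, with positive probability. Thus $\det A>0$, and $z(\cdot,0)$ has fewer than $K$ zeros.
\end{proof}

\begin{remark}
Consider two instances of \eqref{problem} with the same $\mu$ and $R$, but with different discount rates or initial surpluses. By part (i), their optimal barriers coincide on every open interval on which the constraint binds in both.
\end{remark}

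\subsection{Oscillation of the optimal barrier}

\begin{theorem}\label{thm:osc}
Let $R$ be a benchmark with $R(t)=ce^{-\kappa t}$ for all large $t$, where $c,\kappa>0$. Then $t_0<\infty$, and the optimal barrier $b$ has the following properties.
\begin{itemize}
\item[(i)] If $\kappa>\bar\kappa$, then $b(t)=\bar b$ for all large $t$.
\item[(ii)] If $\kappa<\bar\kappa$, then the binding set $B$ is unbounded, and there are times $t_0<u_1<u_2<\cdots$ with
\[
b(u_{2j-1})<b_\kappa<b(u_{2j})\qquad\text{for all }j\geq1 .
\]
\item[(iii)] If $\kappa<\bar\kappa$ and $R(t)=ce^{-\kappa t}$ for all $t>0$, then the open set $(t_0,\infty)\setminus B$ has infinitely many components. None of them is immediately followed by a non-degenerate interval contained in $B$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $t_0<\infty$ because $R(\infty)=0<\bar S(\infty)$. Write $S=S_{L^b}$.

\emph{Step 1: if $S>R$ on $[T,\infty)$ for some $T>t_0$, then $b=\bar b$ on $(T,\infty)$.} Let $L'$ follow $L^b$ up to $T$, use the barrier $\bar b$ up to a time $T'>T$, and pay nothing afterwards. Then $S_{L'}=S$ on $(0,T]$. Since $S_{L'}(\infty)>0$, we have $S_{L'}\geq R$ beyond some $T''>T$. On $[T,T'']$ the function $S-R$ has a positive lower bound. So it is feasible to use $L'$ with a small probability and $L^b$ otherwise, and hence $J(L')\leq J(L^b)$. Letting $T'\to\infty$, we see that $L^b$ earns after $T$ as much as the unconstrained optimum. Identity \eqref{identity} with $m=0$, applied from time $T$ on, gives $X_t\leq\bar b$ for $T<t<\tau$. By Lemma \ref{lem:dual} and $b\geq\bar b$ the claim follows.

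Since $b\geq\bar b$, the function $S$ is bounded below by a positive multiple of $e^{-\bar\kappa t}$. If $\kappa>\bar\kappa$, Step 1 therefore applies and proves (i). From now on let $\kappa<\bar\kappa$. If $B$ were bounded, Step 1 would give $S(t)=O(e^{-\bar\kappa t})$, which violates the constraint. So $B$ is unbounded.

\emph{Step 2: $b$ is not identically $b_\kappa$ on $(t_0,\infty)$.} Assume the contrary. Expand $G(t_0,\cdot)$ in the eigenfunctions of $Y$ killed at $b_\kappa$, normalized to equal one at zero. By \eqref{siegmund},
\[
S(t)=\sum_{j\geq1}\alpha_je^{-\kappa_j(t-t_0)},\qquad t>t_0,\qquad \kappa=\kappa_1<\kappa_2<\cdots .
\]
As $S(t)=ce^{-\kappa t}$ for arbitrarily large $t$, we must have $\alpha_j=0$ for $j\geq2$. So $G(t_0,\cdot)$ is a multiple of $f_\kappa1_{[0,b_\kappa)}$ and is continuous. But on survival $X_{t_0}$ has an atom, at $x_0\wedge b_\kappa$ if $t_0=0$ and at $b_\kappa$ if $t_0>0$. This is a contradiction.

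Now compare the optimal profile with \eqref{qsd}. The two survival functions agree at arbitrarily large times. By Theorem \ref{thm:sturm}(ii), the function $b-b_\kappa$ changes sign infinitely often after each time at which it is non-zero. Such a time exists by Step 2, and (ii) follows.

\emph{Step 3: a slack interval cannot be followed by a binding one.} Let $R(t)=ce^{-\kappa t}$ for all $t$. Suppose that, for some $\eta>0$ and $T>t_0+\eta$,
\[
(T-\eta,T)\cap B=\emptyset\qquad\text{and}\qquad[T,T+\eta)\subset B .
\]
Take $v$ and $m$ from Proposition \ref{prop:mult}. On $(T,T+\eta)$ we have $b=b_\kappa$ by Theorem \ref{thm:sturm}(i). Lemma \ref{lem:ident} then gives $v=v^{b_\kappa}$ and $m(ds)=\lambda e^{-\delta s}ds$ there, where $\lambda=\lambda_0(b_\kappa)>0$. On $(T-\eta,T)$ the measure $m$ vanishes. Let $\gamma=m(\{T\})\geq0$ and $w=v-v^{b_\kappa}$. We subtract the formulas \eqref{duhamel} for $v$ and $v^{b_\kappa}$, with terminal time $T+\eta/2$. For $t\in(T-\eta,T)$ this yields
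\begin{equation}\label{three}
\begin{split}
w(t,x)={}&\gamma\,p(T-t,0,x)-\lambda\int_t^Te^{-\delta s}p(s-t,0,x)\,ds\\
&-\int_t^T\delta e^{-\delta s}\int_{b_\kappa}^{b(s)}p(s-t,y,x)\,dy\,ds .
\end{split}
\end{equation}
Fix $x=x_1=b_\kappa/4$ and let $r=T-t\downarrow0$. For small $r$ we have $|b-b_\kappa|<x_1$ on $[t,T]$, so $y-x_1\geq2x_1$ in the last integral. From \eqref{density} we read off the size of the three terms:
\begin{itemize}
\item[-] $p(r,0,x_1)$ is of exact order $r^{-1/2}e^{-x_1^2/(2r)}$;
\item[-] the integral in the second term lies between positive multiples of $r^{1/2}e^{-x_1^2/r}$ and $r^{1/2}e^{-x_1^2/(2r)}$;
\item[-] the third term is $O(r^{1/2}e^{-2x_1^2/r})$.
\end{itemize}
Hence there is $\eta'\in(0,\eta)$ such that, throughout $(T-\eta',T)$, we have $w(t,x_1)>0$ if $\gamma>0$, and $w(t,x_1)<0$ if $\gamma=0$.

On $(T-\eta',T]\times[x_1,\infty)$ the function $w$ is continuous, and it vanishes for $t=T$ and for large $x$. Moreover, $\A w\geq0$ where $w>0$, and $\A w\leq0$ where $w<0$. By the maximum principle, $w\geq0$ on this set if $\gamma>0$, and $w\leq0$ if $\gamma=0$. So $b-b_\kappa$ does not change sign on $(T-\eta',T+\eta)$. It is non-zero at some $t'\in(T-\eta',T)$, since otherwise Lemma \ref{lem:ident} would give $w=0$ there. By Theorem \ref{thm:sturm}(ii), the set $B\cap[t',T+\eta)$ is finite. This contradicts $[T,T+\eta)\subset B$.

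Finally, $(t_0,\infty)\setminus B$ is non-empty by Theorem \ref{thm:sturm}(i) and Step 2, and its components are bounded because $B$ is unbounded. If there were only finitely many, the last one would be followed by a half-line in $B$, which Step 3 excludes. This proves (iii).
\end{proof}

\begin{remark}
The function $R(t)=e^{-\kappa t}$ is a benchmark as soon as $x_0$ is large enough. For the parameters $\mu=2$ and $\delta=0.1$ used by \cite{ST}, one finds $\bar b\approx2.15$ and $\bar\kappa\approx1.5\cdot10^{-3}$. A target rate $\kappa=10^{-3}$ thus falls under (ii) and (iii), with $b_\kappa\approx2.25$.
\end{remark}

\section{Conclusion}
For a Brownian surplus with positive drift and unrestricted payments, the conflict between dividends and the law of the ruin time is resolved within the class of deterministic barriers. Under a constraint at every horizon which permits dividends, the optimal barrier is unique, and it is the limit of the free boundaries along any minimizing sequence of the dual problem. Constant and linear barriers are efficient exactly in the range \eqref{lincond}.

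A feasible constant default rate below $\bar\kappa$ leads to a barrier which crosses the stationary level infinitely often. Such a problem can therefore not be solved by an ansatz with finitely many slack and binding phases. We have not determined whether the crossings accumulate at a finite time or continue forever, nor whether the barrier converges. Bounded payout rates, state-dependent coefficients and jumps are not covered by our results.

\end{document}
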